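# Optimal Confidence Guarantees for Federated Learning with Randomized Client Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients in federated learning (FL) choose their own participation probabilities, the server needs a convergence bound to price them. The bound of Luo et al. controls only the expected loss, although the server pays for a single training run. We study the loss that can be guaranteed with probability $1-\delta$ under the same moment assumptions. We bound it from above and below by one explicit function, which balances gradient noise against the risk that clients stay absent. After a burn-in that does not grow with the dimension or with $1/\delta$, the bounds match up to absolute constants in the loss and in the number of rounds. This holds down to exponentially small $\delta$ for all parameters, and for every $\delta$ under an explicit condition on the local batch size or noise level. For sub-Gaussian noise, we determine the exact exponent of the minimax failure probability for arbitrary participation levels. We then derive the consequences for pricing.

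## I. Introduction

Federated learning trains a common model on data that remain with the clients [2]. Training is costly for these clients, and a server with a limited budget cannot recruit all of them in every round. Luo, Feng, Wang, Huang and Tassiulas [1] therefore let client $n$ join each round with a probability $q_n$, which the server influences through a price. Their mechanism rests on the following bound for reweighted local SGD [1, Theorem 1]:

$$
\mathbb E F(w^R)-F^*\le \frac1R\left(\alpha\sum_{n}\frac{(1-q_n)a_n^2G_n^2}{q_n}+\beta\right),\qquad \alpha=\frac{8LE}{\mu^2}. \tag{1}
$$

Here $R$ counts rounds, $E$ counts local gradients per round, $a_n$ is the client's weight, and $G_n^2$ bounds the second moment of its gradients. The losses are $L$-smooth and $\mu$-strongly convex, and $\beta\ge 16L(E-1)^2\sum_na_nG_n^2/(\mu^2E)$.

A bound on the mean says little about the reliability of one run. Markov's inequality turns (1) into a guarantee with failure probability $\delta$ only at the cost of a factor $1/\delta$.

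**Question 1:** *What is the smallest loss that any algorithm can guarantee with probability $1-\delta$ under given participation levels?*

A run can fail because the gradients were misleading or because important clients did not appear. These risks depend on different client parameters, and a pricing rule should reflect the one that matters.

**Question 2:** *How does each client's contribution depend on the reliability that the server demands?*

Our contributions are the following.

- *Upper and lower bounds at every confidence level.* Theorem 1 expresses the best guarantee through an explicit participation modulus. It also gives a high-probability version of (1) for every $R$, with the factor $LE/\mu$ removed from $\alpha$.
- *Exact failure exponent.* For sub-Gaussian noise, Theorem 2 determines the optimal exponential decay of the failure probability, including its constant.
- *Consequences for pricing.* At moderate confidence, gradient variance determines a client's contribution. At high confidence, the bounds $G_n$ impose minimum participation levels.

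The upper bounds use new training schemes in the participation model of [1]. They are not statements about local SGD.

## II. Related Works

The bound (1) extends the FedAvg analysis of [3]. Control variates and stored updates reduce the effect of heterogeneity [4]–[6], and accelerated methods support client sampling [7], [8]. These works mainly study expected error.

For a single oracle, clipping gives high-probability bounds under weak moment assumptions [9]–[11]. The closest distributed results are those of Gorbunov et al. [12] and Zhu, Heath and Mitra [13], both for full participation. The strongly convex result of [12] bounds the squared distance and has additional logarithmic factors. The bound of [13] needs light tails, and its noise term has an extra factor $L/\mu$ as well as logarithms of the horizon and dimension. Van Parys [14] studies optimal failure exponents for a single oracle. We know of no earlier characterization of the optimal quantile or exponent for strongly convex losses under unequal random participation.

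Several of our tools are borrowed. Our modulus is a Hellinger modulus in the sense of Donoho and Liu [15]. Two-point bounds for quantiles appear in [16], [17]. The majority rule comes from [18], and clipping around a pilot estimate is used in [9], [12], [19]. The model update is an accelerated method of the type in [20], with a schedule modeled on [21]. Its analysis uses a rotation argument in the spirit of [22]. The weights in Theorem 2 follow affine minimax estimation [23].

Section III describes the model, Section IV states the convergence results, and Section V treats pricing. Section VI concludes, and the Appendix contains the convergence proofs.

## III. Federated Learning and Game Model

### A. FL with Randomized Participation

There are $N$ clients with differentiable losses $F_n$ and weights $a_n>0$ that sum to one. The server minimizes $F=\sum_na_nF_n$ over a known compact convex set $W\subset\mathbb R^d$. We write $w^*$ for the minimizer, $F^*=F(w^*)$, and $\Pi$ for the projection onto $W$.

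In each of $R$ rounds, client $n$ participates with probability $q_n\in[0,1]$. These events are independent of each other and of the gradient noise. A participant may draw $E$ fresh stochastic gradients and communicate with the server. Absent clients do nothing. Algorithms know the problem parameters and access the losses only through these gradients.

We assume that some $q_n$ is positive, and write

$$
q_{\min}=\min_{q_n>0}q_n,\qquad h_n=-\log(1-q_n)\in[0,\infty].
$$

**Definition 1.** The *minimax quantile* $Q_R(\delta)$ is the infimum of all $\varepsilon$ for which some algorithm outputs $\hat w\in W$ with $\mathbb P(F(\hat w)-F^*>\varepsilon)\le\delta$ on every instance satisfying Assumptions 1–3 below.

### B. Stackelberg Game

In the game of [1], a function $\mathcal L(\boldsymbol q)$ predicts the final loss. The server first posts prices $P_n$. Client $n$ then chooses $q_n\le q_{n,\max}$ to maximize $P_nq_n-c_nq_n^2-v_n\mathcal L(\boldsymbol q)$, where $c_n>0$ is its cost and $v_n\ge0$ its intrinsic value for the model. The server minimizes $\mathcal L$ subject to $\sum_nP_nq_n\le B$.

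## IV. Convergence Analysis at Every Confidence Level

### A. Key Assumptions

**Assumption 1.** $F$ is $L$-smooth and $\mu$-strongly convex on $W$.

**Assumption 2.** On $W$, the stochastic gradients of client $n$ are unbiased and have variance at most $\sigma_n^2>0$.

**Assumption 3.** On $W$, their expected squared norm is at most $G_n^2$.

These are the assumptions of [1], except that the first concerns only $F$. The domain is bounded because strong convexity and bounded gradients cannot both hold on $\mathbb R^d$. Without loss of generality, $\sigma_n\le G_n$. Put $\kappa=L/\mu$ and $\bar G=\sum_na_nG_n$.

### B. The Participation Modulus

Define

$$
\psi_n(\Delta)=-\log\left[1-q_n+q_n\left(1+\Delta^2/\sigma_n^2\right)^{-E/2}\right],
$$

$$
\omega(\rho)=\max\Big\{\sum_na_n\Delta_n:\ 0\le\Delta_n\le G_n,\ \sum_n\psi_n(\Delta_n)\le\rho\Big\}. \tag{2}
$$

The quantity $\psi_n(\Delta)$ measures how much one round reveals about a shift of size $\Delta$ in the gradient of client $n$. Thus $\omega(\rho)$ is the largest shift of $\nabla F$ that reveals at most $\rho$ per round.

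**Lemma 1** (Properties of the Modulus).

(a) $\psi_n(\Delta)\le\min\{h_n,\ q_nE\Delta^2/(2\sigma_n^2),\ q_nE\Delta/(2\sigma_n)\}$.

(b) *If a set $U$ of clients has $\sum_{U}h_n\le\rho$, then $\omega(\rho)\ge\sum_Ua_nG_n$.*

(c) *If all $q_n>0$ and $\rho<q_{\min}/4$, then*

$$
\sqrt{2\rho V}\le\omega(\rho)\le2\sqrt{\rho V},\qquad V=\sum_n\frac{a_n^2\sigma_n^2}{Eq_n}.
$$

*Proof.* See Appendix A. ∎

### C. Bounded Aggregation Error

Let $\mathrm{clip}_\lambda$ be the projection onto the ball of radius $\lambda$ about the origin.

**Lemma 2** (Clipped Sums). *Let $X_1,\dots,X_M$ be adapted random vectors with $\mathbb E_{i-1}\|X_i\|^2\le s_i^2$ for constants $s_i>0$. For $u>0$, put*

$$
\Lambda=\max\Big\{\sum_is_ix_i:\ 0\le x_i\le1,\ \sum_ix_i^2\le u\Big\}.
$$

*Let $\lambda=0$ if $M\le u$, and otherwise let $\lambda$ solve $\sum_i\min\{1,s_i^2/\lambda^2\}=u$. Then $\lambda u\le\Lambda$. Moreover, for all predictable linear maps $O_i$ of norm at most one and all $z\ge1$,*

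$$
\mathbb P\Big(\Big\|\sum_iO_i(\mathrm{clip}_\lambda X_i-\mathbb E_{i-1}X_i)\Big\|>4z\Lambda\Big)\le2e^{-3zu/2}.
$$

*Proof.* See Appendix B. ∎

The server makes $T$ updates, starting from $w_0=z_0\in W$. Let $\theta_k=2/(4\sqrt\kappa+(k-\lceil T/2\rceil)_+)$. With an estimate $\hat g_k$ of $\nabla F(y_k)$, update $k$ is

$$
\begin{aligned}
y_k&=\frac{w_{k-1}+\theta_kz_{k-1}}{1+\theta_k}, & p_k&=(1-\theta_k)z_{k-1}+\theta_ky_k,\\
z_k&=\Pi(p_k-\theta_k\hat g_k/\mu), & w_k&=(1-\theta_k)w_{k-1}+\theta_kz_k.
\end{aligned} \tag{3}
$$

**Lemma 3** (Propagation of Errors). *Let $e_k=\hat g_k-\nabla F(y_k)$. There are linear maps $O_k:\mathbb R^d\to\mathbb R^{d+1}$ of norm at most one, with $O_k$ determined by $e_1,\dots,e_{k-1}$, such that*

$$
F(w_T)-F^*\le\frac{2\bar G^2}{\mu}e^{-T/(4\sqrt\kappa)}+\frac{32}{\mu}\Big\|\frac1T\sum_{k=1}^TO_ke_k\Big\|^2 .
$$

*Proof.* See Appendix C. ∎

### D. Training Scheme

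Fix $0<\delta<1/16$ and set

$$
t=\log(1/\delta),\qquad \rho=192t/R,\qquad \ell=\lfloor R/(2T)\rfloor,\qquad m_n=\lfloor Eq_n\ell/4\rfloor .
$$

Take $\lambda$ from Lemma 2 with $u=6t$. The list $(s_i)$ contains $Tm_n$ copies of $13a_n\sigma_n/m_n$ for each client with $q_n>0$. Training runs for at most $2T$ blocks of $\ell$ rounds, and each block has three steps.

1. Participants draw gradients at the current point $y_k$. Client $n$ is *short* if $q_n=0$ or if it collects fewer than $2m_n$ gradients in the block.
2. Every other client acts as soon as it holds $g_1,\dots,g_{2m_n}$. Among the first $m_n$ gradients, it selects the first that is within $8\sigma_n$ of more than half of them, or zero if there is none. Applying $\mathrm{clip}_{G_n}$ to this vector gives its *anchor* $g^\circ$. It uploads the single vector
$$
a_ng^\circ+\sum_{i=m_n+1}^{2m_n}\mathrm{clip}_\lambda\big(a_n(g_i-g^\circ)/m_n\big).
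$$
3. If $\sum_{n\text{ short}}h_n>\rho$, the server discards the block and keeps $y_k$. Otherwise it adds the uploads to form $\hat g_k$ and applies (3).

The output is $w_T$, or $w_0$ if fewer than $T$ blocks are accepted. In Step 3, the server proceeds without a group of clients only if that group's absence from the whole run has probability at least $e^{-R\rho}$.

### E. Main Convergence Result

Let $K=\max_nG_n/\sigma_n$ and $H=\max_{q_n>0}h_n/q_n$. For example, $H<1.4$ if all $q_n\le1/2$, and $H<4.7$ if all $q_n\le0.99$.

**Theorem 1** (Optimal Guarantee under an Arbitrary $\boldsymbol q$). *Let Assumptions 1–3 hold and let $0<\delta<1/16$.*

(a) *For every $R$,*

$$
Q_R(\delta)\ge\frac{1}{18\mu}\,\omega\!\left(\frac{\log(1/\delta)}{4R}\right)^2 .
$$

(b) *Suppose that*

$$
T\ge8\sqrt\kappa\log\frac{2\bar G}{\omega(\rho)},\qquad R\ge\frac{96\,T\log(2NT)}{q_{\min}}. \tag{4}
$$

*Then, with probability at least $1-\delta$, the training scheme satisfies*

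$$
F(\hat w)-F^*\le\frac{1.5\cdot10^5}{\mu}\,\omega\!\left(\frac{192\,\chi\log(1/\delta)}{R}\right)^2 .
$$

*Here $\chi=1$ if $\rho<Eq_{\min}/T$. Otherwise,*

$$
\chi=\max\big\{1,\ \min\{K,\ K\sqrt{H/E},\ HT/E\}\big\}.
$$

(c) *If all $q_n>0$, then for every $R$ some algorithm satisfies, with probability at least $1-\delta$,*

$$
F(\hat w)-F^*\le\frac{2\bar G^2}{\mu}e^{-R/(4\sqrt\kappa)}+\frac{512\log(1/\delta)}{\mu R}\sum_n\frac{a_n^2G_n^2}{q_n}.
$$

*With another clipping threshold, its expected gap obeys the same bound with $\log(1/\delta)$ replaced by $2$.*

*Proof.* See Appendix D. ∎

Theorem 1 has four main consequences.

- *Tightness.* Under (4), parts (a) and (b) match up to absolute constants in the loss and in $R$ whenever $\chi=O(1)$. For all parameters, this covers $\log(1/\delta)<Eq_{\min}R/(192T)$. It covers every $\delta$ if $K=O(1)$ or $E\ge H\min\{K^2,T\}$. In the remaining cases a factor $\chi$ in $R$ separates the bounds. Condition (4) does not become stricter as $\delta$ decreases.
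- *Comparison with (1).* The expected bound in (c) replaces $\alpha=8\kappa E/\mu$ by $1024/\mu$. For $E\ge2$ we have $\beta\ge8\kappa\sum_na_nG_n^2/\mu$, so its remaining terms are $O(\beta/R)$. It is therefore at least as strong as (1), up to an absolute constant.
- *Moderate confidence.* Suppose that (4) holds, all $q_n>0$, and $\rho<q_{\min}\min\{1/4,E/T\}$. Lemma 1(c) then gives
$$
Q_R(\delta)=\Theta\left(\frac{\log(1/\delta)}{\mu ER}\sum_n\frac{a_n^2\sigma_n^2}{q_n}\right). \tag{5}
$$
This expression involves none of $G_n$, $\kappa$ and $d$, and it decreases with $E$.
- *High confidence.* The bounds $G_n$ return abruptly. For one client with $q\le1/2$, Lemma 1 gives $\omega(\rho)\le\sigma/\sqrt E$ for $\rho<q/4$, but $\omega(\rho)=G$ for $\rho\ge2q$. Hence (5) cannot hold for all $\delta$, and the constants inside $\omega$ cannot be moved outside it.

### F. Exact Failure Exponent

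With light tails, we can remove both $\chi$ and the constants. Fix $d$, and replace Assumptions 2 and 3 by the conditions

$$
\|\nabla F_n(w)\|\le G_n,\qquad \mathbb E\,e^{\langle x,\,g-\nabla F_n(w)\rangle}\le e^{\sigma_n^2\|x\|^2/2}\qquad(w\in W,\ x\in\mathbb R^d),
$$

where $g$ is a stochastic gradient of client $n$ at $w$. Let $p_R(\varepsilon)$ be the minimax value of $\mathbb P(F(\hat w)-F^*>\varepsilon)$ over this class.

**Theorem 2** (Exact Exponent under an Arbitrary $\boldsymbol q$). *For every $\boldsymbol q$, every $E$ and every $0<\varepsilon<\bar G^2/(8\mu)$,*

$$
\lim_{R\to\infty}-\frac{\log p_R(\varepsilon)}{R}=I(\varepsilon):=\min_{\substack{0\le\Delta_n\le G_n\\ \sum_na_n\Delta_n\ge\sqrt{2\mu\varepsilon}}}\ \sum_n-\log\left[1-q_n+q_ne^{-E\Delta_n^2/(2\sigma_n^2)}\right].
$$

*Proof.* See Appendix E. ∎

The exponent does not depend on $L$ or $d$. Each summand is approximately quadratic for small shifts, where noise causes the failure. It saturates at $h_n$ for large shifts, where absence does.

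## V. Stackelberg Equilibrium Analysis

### A. Necessary Participation Levels

Suppose that the server wants a gap of at most $\varepsilon$ with probability $1-\delta$. By Theorem 1(a) and Lemma 1(b), every group $U$ with $\sum_Ua_nG_n>\sqrt{18\mu\varepsilon}$ must satisfy

$$
\prod_{n\in U}(1-q_n)<\delta^{1/(4R)}.
$$

This requirement holds for every training algorithm and for arbitrarily small noise.

### B. Equilibrium at Moderate Confidence

Let the server require $q_n\in[q_0,q_{n,\max}]$ with $q_0>0$, and suppose that (5) applies on this box. Up to absolute constants, the optimal loss prediction is then

$$
\mathcal L(\boldsymbol q)=\sum_n\frac{\gamma_n}{q_n},\qquad \gamma_n=\frac{ta_n^2\sigma_n^2}{\mu ER}.
$$

Each client's utility is strictly concave, so the lowest price that induces $q_n$ is $P_n=2c_nq_n-v_n\gamma_n/q_n^2$. The server therefore spends $C(\boldsymbol q)=\sum_n(2c_nq_n^2-v_n\gamma_n/q_n)$.

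**Proposition 1.** *Suppose that $C(q_0,\dots,q_0)\le B$. If the maximal levels are affordable, they are optimal. Otherwise the unique optimal levels are*

$$
q_n(\nu)=\min\Big\{q_{n,\max},\ \max\Big\{q_0,\ \Big(\frac{\gamma_n(\nu-v_n)_+}{4c_n}\Big)^{1/3}\Big\}\Big\},
$$

*where $\nu>0$ satisfies $C(\boldsymbol q(\nu))=B$.*

*Proof.* The first claim holds because $\mathcal L$ is decreasing. Otherwise a suitable $\nu$ exists by continuity. We have $\nu\mathcal L+C=\sum_n[(\nu-v_n)\gamma_n/q_n+2c_nq_n^2]$. Each summand is increasing if $\nu\le v_n$ and strictly convex otherwise, so $\boldsymbol q(\nu)$ is the unique minimizer on the box. Any other affordable $\boldsymbol q$ thus has $\nu\mathcal L(\boldsymbol q)>\nu\mathcal L(\boldsymbol q(\nu))+B-C(\boldsymbol q)\ge\nu\mathcal L(\boldsymbol q(\nu))$. ∎

The cube-root relation is that of [1, Theorem 2], with $a_n\sigma_n$ in place of $a_nG_n$ as the measure of contribution.

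## VI. Conclusion and Future Work

The reliability of FL with randomized participation is governed by a modulus that combines noise and absence. We bounded the minimax quantile through this modulus under second moments, and found the exact failure exponent under sub-Gaussian noise.

We do not know whether the factor $\chi$ is necessary in the cases where it is large. We also do not claim that the burn-in (4) is optimal. The constants in Theorem 1 are large, and the schemes have not been tested experimentally.

## Appendix

### A. Proof of Lemma 1

Dropping the last term inside the logarithm gives $\psi_n\le h_n$. The weighted AM–GM inequality gives $\psi_n(\Delta)\le\frac{q_nE}{2}\log(1+\Delta^2/\sigma_n^2)$. Since $\log(1+x^2)\le\min\{x^2,x\}$ for $x\ge0$, part (a) follows. For (b), take $\Delta_n=G_n$ on $U$ and zero elsewhere.

For (c), write $\Delta_n=\sigma_nx_n/\sqrt E$. Bernoulli's inequality and concavity in $x_n^2$ give

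$$
\psi_n(\Delta_n)\ge q_n\big(1-(1+x_n^2)^{-1/2}\big)\ge\tfrac14q_n\min\{1,x_n^2\}.
$$

Every feasible point therefore has $x_n<1$ and $\sum_nq_nx_n^2\le4\rho$. Cauchy–Schwarz gives the upper bound. For the lower bound, take $x_n\propto a_n\sigma_n/q_n$ with $\sum_nq_nx_n^2=2\rho$. Then $x_n\le1$, and this point is feasible by (a). ∎

### B. Proof of Lemma 2

If $M\le u$, then $\lambda=0$ and the sum has norm at most $\sum_is_i=\Lambda$.

Otherwise put $x_i=\min\{1,s_i/\lambda\}$. Then $\lambda u=\sum_i\lambda x_i^2\le\sum_is_ix_i\le\Lambda$. Clipping changes the conditional mean of $X_i$ by at most

$$
\mathbb E_{i-1}(\|X_i\|-\lambda)_+\le\min\{s_i,s_i^2/\lambda\}=s_ix_i,
$$

so the total bias is at most $\Lambda$.

We use the Bernstein form of Pinelis' inequality [24, Theorem 3.4]. If a Euclidean martingale starts at zero, has increments of norm at most $c$, and has conditional second moments summing to at most $v$, then its norm exceeds $r$ with probability at most $2\exp(-r^2/(2v+2cr/3))$.

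For the centered clipped sum, we may take $c=2\lambda$ and $v=\lambda^2u$. With $r=3z\lambda u\le3z\Lambda$, the exponent is $9z^2u/(2+4z)\ge3zu/2$. ∎

### C. Proof of Lemma 3

Put $\Phi_k=F(w_k)-F^*+\frac\mu2\|z_k-w^*\|^2$. Fix $k$, drop it from $\theta,y,p,e$, and let $D=\|z_k-p\|$. From (3),

$$
w_k-y=\theta(z_k-p),\qquad p=\frac{z_{k-1}+\theta w_{k-1}}{1+\theta}.
$$

Smoothness, strong convexity and $L\theta^2\le\mu/4$ give

$$
F(w_k)-F^*\le(1-\theta)(F(w_{k-1})-F^*)+\theta\langle\nabla F(y),z_k-w^*\rangle-\tfrac{\theta\mu}2\|y-w^*\|^2+\tfrac\mu8D^2 .
$$

The projection property, convexity of the squared norm and Young's inequality give, respectively,

$$
\begin{aligned}
\theta\langle\hat g_k,z_k-w^*\rangle&\le\tfrac\mu2\big(\|p-w^*\|^2-\|z_k-w^*\|^2-D^2\big),\\
\|p-w^*\|^2&\le(1-\theta)\|z_{k-1}-w^*\|^2+\theta\|y-w^*\|^2,\\
\theta\|e\|D&\le\theta^2\|e\|^2/\mu+\mu D^2/4 .
\end{aligned}
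$$

Combining these inequalities yields

$$
\Phi_k\le(1-\theta)\Phi_{k-1}-\theta\langle e,p-w^*\rangle+\theta^2\|e\|^2/\mu .
$$

Let $A_k=\prod_{j=k+1}^T(1-\theta_j)$, $r_k=\theta_k\sqrt{A_k/\mu}$ and $u_k=-\frac12\sqrt{\mu A_k}\,(p_k-w^*)$. Then

$$
A_k\Phi_k\le A_{k-1}\Phi_{k-1}+2r_k\langle u_k,e_k\rangle+r_k^2\|e_k\|^2. \tag{6}
$$

Since $p_k$ is a convex combination of $z_{k-1}$ and $w_{k-1}$, we have $\frac\mu2\|p_k-w^*\|^2\le\Phi_{k-1}$. As $\theta_k\le1/2$, it follows that $\|u_k\|^2\le A_{k-1}\Phi_{k-1}$.

We now construct $Z_k\in\mathbb R^{d+1}$ with $\|Z_k\|^2\ge A_k\Phi_k$, starting with equality at $k=0$. Let $U_k$ be the reflection, or the identity, that maps $(u_k,\sqrt{\|Z_{k-1}\|^2-\|u_k\|^2})$ to $Z_{k-1}$. Set $Z_k=Z_{k-1}+r_kU_k(e_k,0)$. Then

$$
\|Z_k\|^2=\|Z_{k-1}\|^2+2r_k\langle u_k,e_k\rangle+r_k^2\|e_k\|^2,
$$

and (6) completes the induction.

The sequence $r_k$ is nondecreasing. This is clear while $\theta_k$ is constant. Afterwards, writing $\theta_k=2/s$ gives $r_k^2/r_{k-1}^2=(s-1)^2/(s(s-2))\ge1$. Hence $r_k\le r_T\le4/(T\sqrt\mu)$, and the maps $O_ke=\frac14r_kT\sqrt\mu\,U_k(e,0)$ have norm at most one.

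Finally, $A_0\le e^{-T/(4\sqrt\kappa)}$, and strong convexity gives $\Phi_0\le2(F(w_0)-F^*)\le\bar G^2/\mu$. The claim follows from $\Phi_T\le2\|Z_0\|^2+2\|Z_T-Z_0\|^2$. ∎

### D. Proof of Theorem 1

**Part (a).** Let $(\Delta_n)$ attain $\omega=\omega(t/(4R))$. On $W=[-\bar G/(3\mu),\bar G/(3\mu)]$, consider the two instances

$$
F_n^\pm(w)=\frac{\mu G_n}{2\bar G}w^2\mp\frac{\Delta_n}{3}w .
$$

The oracle returns $\mu G_nw/\bar G-\zeta/3$. The variable $\zeta$ has absolute value $\sqrt{\Delta_n^2+\sigma_n^2}$ and mean $\pm\Delta_n$, so its variance is $\sigma_n^2$. The answers are at most $(1+\sqrt2)G_n/3<G_n$ in absolute value. Thus Assumptions 1–3 hold. For equal $G_n$, each $F_n^\pm$ also meets the client-wise assumption of [1].

The global losses are $\mu w^2/2\mp\omega w/3$. An output that is zero or has the wrong sign has gap at least $\omega^2/(18\mu)$.

Give the algorithm all participation indicators and all $E$ values of $\zeta$ for each participation. These data determine its oracle answers. The Hellinger affinity $\sum\sqrt{P^+P^-}$ of the two laws of $\zeta$ is $(1+\Delta_n^2/\sigma_n^2)^{-1/2}$. By independence, the affinity of the complete data is

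$$
\exp\Big(-R\sum_n\psi_n(\Delta_n)\Big)\ge e^{-t/4}.
$$

Cauchy–Schwarz gives $\sum\min\{P^+,P^-\}\ge\frac12(\sum\sqrt{P^+P^-})^2$. Every test of the sign therefore errs on one instance with probability at least $\sqrt\delta/4>\delta$.

**Part (b).** For clients with $q_n>0$, condition (4) gives

$$
T\ell\ge R/4,\qquad q_n\ell\ge24\log(2NT),\qquad m_n\ge\frac{Eq_n\ell}{8}\ge\frac{Eq_nR}{32T}. \tag{7}
$$

*Step 1: enough blocks are accepted.* A short client with $q_n>0$ participated in fewer than $q_n\ell/2$ rounds of the block. This is impossible if $q_n=1$. For $0<q<1$, the binary relative entropy satisfies

$$
\mathrm{KL}(q/2\,\|\,q)=\int_{q/2}^q\frac{x-q/2}{x(1-x)}\,dx\ge\frac13\int_{3q/4}^q\frac{dx}{1-x}\ge\frac{-\log(1-q)}{12}.
$$

By Chernoff's bound, client $n$ is short with probability at most $e^{-\ell h_n/12}$.

Let $Z$ be the sum of $\ell h_n$ over all $2T$ blocks and their short clients. Clients with $q_n=0$ add nothing to $Z$. Independence and (7) give

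$$
\mathbb Ee^{Z/24}\le\prod_{0<q_n<1}(1+e^{-\ell h_n/24})^{2T}\le e .
$$

If fewer than $T$ blocks are accepted, then $Z>T\ell\rho\ge48t$. This has probability at most $e\delta^2$.

From now on, condition on a participation pattern with at least $T$ accepted blocks. This does not affect the gradient noise. By Lemma 1(b), the short clients contribute at most $\omega(\rho)$ to each $\|e_k\|$.

*Step 2: few anchors fail.* Say that an anchor *fails* if it is more than $12\sigma_n$ from $\nabla F_n(y_k)$. Suppose that more than half of the first $m_n$ gradients lie within $4\sigma_n$ of $\nabla F_n(y_k)$. Then the selection rule finds a vector, and it lies within $12\sigma_n$ of $\nabla F_n(y_k)$ because two majorities intersect. Clipping at $G_n$ does not increase this distance. By Chebyshev's inequality, the conditional failure probability is thus at most $2^{m_n}16^{-m_n/2}=2^{-m_n}$.

Let $f_n$ be the fraction of the $T$ updates in which the anchor of client $n$ fails, and let $Y=T\sum_nm_nf_n$. Since $m_n\ge3\log(2NT)$, successive conditioning gives

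$$
\mathbb E2^{Y/2}\le\prod_{q_n>0}(1+2^{-m_n/2})^T\le\sqrt e .
$$

Hence $Y\le u=6t$ except with probability $\sqrt e\,\delta^2$.

*Step 3: uploads with accurate anchors.* Apply Lemma 2 to $X_i=a_n(g_i-g^\circ)/m_n$, with the maps of Lemma 3. Reveal each anchor before its residuals, and set $X_i=0$ if the client is short or its anchor fails. The moment bounds hold because $1+12^2\le13^2$. For an accurate anchor, the upload minus $a_n\nabla F_n(y_k)$ equals $\sum_i(\mathrm{clip}_\lambda X_i-\mathbb E_{i-1}X_i)$. These uploads therefore contribute at most $4\Lambda$ to $\|\sum_kO_ke_k\|$, except with probability $2\delta^9$.

In the definition of $\Lambda$, averaging the $x_i$ within each client preserves feasibility and the objective. Therefore

$$
\Lambda=13T\max\Big\{\sum_{q_n>0}a_n\sigma_nx_n:\ 0\le x_n\le1,\ T\sum_nm_nx_n^2\le6t\Big\}.
$$

For such $x$, Lemma 1(a) and (7) give $\sum_n\psi_n(\sigma_nx_n)\le\frac12\sum_nq_nEx_n^2\le96t/R\le\rho$. Since $\sigma_nx_n\le G_n$, we obtain $\Lambda\le13T\omega(\rho)$.

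*Step 4: uploads with failed anchors.* Each such upload differs from $a_n\nabla F_n(y_k)$ by at most $2a_nG_n+m_n\lambda$. On the event $Y\le u$, their total contribution is at most

$$
2T\sum_na_nG_nf_n+\lambda u\le2T\sum_na_nG_nf_n+\Lambda .
$$

If $\rho<Eq_{\min}/T$, then (7) gives $m_n>6t$, so all $f_n=0$.

In general, (7) gives $\sum_nq_nEf_n\le192t/R=\rho$, and each nonzero $f_n$ is at least $1/T$. We apply Lemma 1(a) in three ways: through its third bound, the geometric mean of its first two bounds, and its first bound. This yields

$$
\psi_n(f_nG_n)\le q_nEf_n\min\{K,\ K\sqrt{H/E},\ HT/E\}.
$$

In both cases, $\sum_na_nG_nf_n\le\omega(\chi\rho)$.

*Step 5: conclusion.* The exceptional events have total probability at most $(e+\sqrt e)\delta^2+2\delta^9<\delta$. Outside them,

$$
\Big\|\frac1T\sum_kO_ke_k\Big\|\le\omega(\rho)+\frac{5\Lambda}{T}+2\omega(\chi\rho)\le68\,\omega(\chi\rho).
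$$

By (4), the first term in Lemma 3 is at most $\omega(\rho)^2/(2\mu)$. Since $32\cdot68^2+1/2<1.5\cdot10^5$, part (b) follows.

**Part (c).** Run (3) with $T=R$. In round $k$, let $X_{k,n}=a_ng/q_n$ if client $n$ participates and returns the gradient $g$ at $y_k$, and let $X_{k,n}=0$ otherwise. Use $\hat g_k=\sum_n\mathrm{clip}_\lambda X_{k,n}$.

Lemma 2 applies with $s_{k,n}^2=a_n^2G_n^2/q_n$. Writing $V_G=\sum_na_n^2G_n^2/q_n$, we have $\Lambda^2\le uRV_G$. For every $z\ge1$, the second term in Lemma 3 is thus at most $512z^2uV_G/(\mu R)$, except with probability $2e^{-3zu/2}$.

The choice $u=t$, $z=1$ proves the first claim. For the second, take $u=1$ and integrate the tail, using $1+\int_1^\infty4ze^{-3z/2}\,dz<2$. ∎

### E. Proof of Theorem 2

Put $b=\sqrt{2\mu\varepsilon}<\bar G/2$, and let $\Psi(\Delta)$ be the sum minimized in $I(\varepsilon)$. If $m_n$ is the number of gradients available to client $n$ in $j$ rounds, then for every fixed $\Delta$,

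$$
\mathbb E\exp\Big(-\sum_n\frac{m_n\Delta_n^2}{2\sigma_n^2}\Big)=e^{-j\Psi(\Delta)}. \tag{8}
$$

**No algorithm has a larger exponent.** Since $\Psi$ is nondecreasing in each coordinate, some minimizer $\Delta^*$ has $\sum_na_n\Delta_n^*=b$. For small $s>0$, put $\Delta_n=(1-s)\Delta_n^*+sG_n$, so that $b'=\sum_na_n\Delta_n\in(b,\bar G/2)$. On $W=[-b'/\mu,b'/\mu]$, placed on one coordinate axis, let

$$
F_n^\pm(w)=\frac{\mu(G_n-\Delta_n)}{2(\bar G-b')}w^2\mp\Delta_nw,
$$

with Gaussian gradient noise of variance $\sigma_n^2$. The gradients of $F_n^\pm$ are bounded by $G_n$ on $W$, and $F^\pm=\mu w^2/2\mp b'w$. An output that is zero or has the wrong sign has gap at least $b'^2/(2\mu)>\varepsilon$.

Given the counts, the best test between these Gaussian models has average error $\mathbb P(\mathcal N(0,1)>\sqrt{2S})$, where $S=\sum_nm_n\Delta_n^2/(2\sigma_n^2)=O(R)$. This error is at least $e^{-S-O(\log R)}$. By (8), $p_R(\varepsilon)\ge e^{-R\Psi(\Delta)-O(\log R)}$. Let $R\to\infty$ and then $s\to0$.

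**The exponent is attained.** Fix $\ell$ and use $T=\lfloor R/\ell\rfloor$ blocks of $\ell$ rounds. In block $k$, all gradients are drawn at one point $y_k$, with $y_1\in W$ arbitrary. Let client $n$ supply $m_n$ gradients with average $\bar g_n$, taken to be zero if $m_n=0$. Define

$$
\Delta_n=\min\{G_n,\ \nu a_n\sigma_n^2/m_n\},
$$

with $\Delta_n=G_n$ if $m_n=0$.

If $\sum_{m_n=0}a_nG_n\ge b$, take $\nu=0$ and $\hat g_k=0$. Otherwise choose $\nu>0$ with $\sum_na_n\Delta_n=b$, and put

$$
\pi_n=\frac{m_n\Delta_n}{\nu a_n\sigma_n^2}\in[0,1],\qquad \hat g_k=\sum_na_n\pi_n\bar g_n .
$$

In both cases, $\Delta$ depends only on the count vector $m$ and is feasible for $I(\varepsilon)$. Set $\eta_k=\mu\nu/b$ and

$$
y_{k+1}=\Pi\big(y_k-\eta_k\hat g_k/\sqrt T\big).
$$

The output is $\sum_k\eta_ky_k/\sum_k\eta_k$, or $y_1$ if all the weights vanish.

*One block.* Let $S(m)=\sum_nm_n\Delta_n^2/(2\sigma_n^2)$ and

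$$
\xi_k=\eta_k\Big(\langle\nabla F(y_k)-\hat g_k,\,y_k-w^*\rangle-\frac\mu2\|y_k-w^*\|^2-\varepsilon\Big).
$$

We claim that $\mathbb E[e^{\xi_k}\mid\text{past},m]\le e^{-S(m)}$. If $\nu=0$, both sides equal one. If $\nu>0$, then $\pi_n<1$ only when $\Delta_n=G_n$. The bias of $\hat g_k$ therefore has norm at most

$$
D=\sum_na_n(1-\pi_n)\Delta_n=b-2S/\nu\ \ge0 .
$$

Its noise is sub-Gaussian with variance proxy $\sum_{m_n>0}a_n^2\pi_n^2\sigma_n^2/m_n=2S/\nu^2$. With $x=\mu\|y_k-w^*\|/b$, we obtain

$$
\log\mathbb E[e^{\xi_k}\mid\text{past},m]\le\nu Dx+Sx^2-\frac{\nu b}{2}(x^2+1)=-S-\frac{\nu D}{2}(x-1)^2,
$$

which proves the claim.

For each count vector $m$, the product $\mathbb P(m)e^{-S(m)}$ is one term of the expectation (8), taken with $j=\ell$ and the fixed vector $\Delta(m)$. It is therefore at most $e^{-\ell I(\varepsilon)}$. There are at most $(\ell+1)^N$ count vectors, so successive conditioning gives

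$$
\mathbb E\,e^{\sum_k\xi_k}\le\big[(\ell+1)^Ne^{-\ell I(\varepsilon)}\big]^T. \tag{9}
$$

*All blocks.* The constants below may depend on $\ell$, $d$ and the problem parameters, but not on $T$ or the instance.

There are finitely many count vectors, so $\eta_k=O(1)$. The sub-Gaussian condition gives $\mathbb E[e^{c\|\hat g_k\|^2}\mid\text{past}]\le2$ for some $c>0$. Hence $\sum_k\|\hat g_k\|^2\le T^{5/4}$ except with probability $2^Te^{-cT^{5/4}}$. Strong convexity also gives $\operatorname{diam}W\le2\bar G/\mu$. Outside the exceptional event, expanding $\|y_{k+1}-w^*\|^2$ and summing yields

$$
\sum_k\eta_k\langle\hat g_k,y_k-w^*\rangle\le\frac{\sqrt T}{2}(\operatorname{diam}W)^2+\frac{1}{2\sqrt T}\sum_k\eta_k^2\|\hat g_k\|^2=O(T^{3/4}).
$$

If the output has gap above $\varepsilon$, then Jensen's inequality and strong convexity give

$$
0\le\sum_k\eta_k\big(F(y_k)-F^*-\varepsilon\big)\le\sum_k\xi_k+\sum_k\eta_k\langle\hat g_k,y_k-w^*\rangle .
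$$

This also holds when all the weights vanish. By (9) and Markov's inequality,

$$
p_R(\varepsilon)\le e^{O(T^{3/4})}\big[(\ell+1)^Ne^{-\ell I(\varepsilon)}\big]^T+2^Te^{-cT^{5/4}}.
$$

Thus $\liminf_R-R^{-1}\log p_R(\varepsilon)\ge I(\varepsilon)-N\log(\ell+1)/\ell$. Letting $\ell\to\infty$ completes the proof. ∎
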